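# Balanced Transport Quasi-Monte Carlo: Dimension-Free Local Discrepancy for Spatially Mixing Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport quasi-Monte Carlo pushes a low-discrepancy point set through a map that approximates the target distribution. We obtain guarantees that are uniform in the dimension by letting the input points depend on the map. Consider a smooth Markov random field with $d$ variables on a graph of polynomial growth, given by its unnormalized density. Assume strong spatial mixing and a tail bound. Both hold for strongly log-concave fields with bounded interactions, which need not be weak. For any $\epsilon>0$ and $a\ge2$, we construct $n$ equally weighted points in $O(dn^{1+\epsilon})$ operations. On any given neighborhood in the graph, their star discrepancy with respect to the target is $n^{-1}(\log n)^{O(1)}$ with high probability. No constant depends on $d$, and the coordinates need not decay in importance. The points have a common law whose Kullback–Leibler divergence from the target is at most $dn^{-a}$. For every square-integrable function of all $d$ variables, the variance of their average is at most $1+1/\log n$ times that of independent draws from this law. The discrepancy bound is optimal up to logarithms and cannot hold for all pairs of coordinates. The results require $n$ to exceed a large threshold, which is also independent of $d$.

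## 1 Introduction

Many computations in Bayesian statistics and statistical physics replace a distribution $p$ on $\mathbb R^d$ by $n$ representative points. Independent draws reproduce its moments and probabilities with errors of order $n^{-1/2}$. For the uniform distribution, quasi-Monte Carlo (QMC) and randomized QMC (RQMC) reduce these errors to nearly $n^{-1}$. One would like points of the same quality for a target known only through its unnormalized density.

Liu (2024) proposed applying a trained transport map $\tau$ to a scrambled net. For a class of triangular flows and smooth $f$, that paper proves a root mean square error (RMSE) of $O(n^{-1+\epsilon})$ for the integral of $f\circ\tau$. This integral is the desired expectation when the map is exact. Zeng and Chen (2026) and Chen and Yu (2026) extend the analysis to importance-weighted estimators built from flow matching and diffusion models.

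Two difficulties remain. First, these results hold in a fixed dimension, and Liu's experiments show the advantage shrinking as $d$ grows. Second, they do not show that the transported points have low discrepancy. The event $\{x_j\le t\}$ generally pulls back to a curved region of the cube, and the standard bounds for such regions approach the Monte Carlo rate as $d$ grows (He and Wang, 2015).

Low-discrepancy sets exist for every distribution in a fixed dimension (Aistleitner and Dick, 2014; Aistleitner et al., 2018). Constructions by repeated halving start from about $n^2$ samples to reach an error near $1/n$ (Dwivedi and Mackey, 2024; Bansal and Jiang, 2025; Chen et al., 2025). Online thinning needs only $O(n)$ samples for the uniform distribution, whose box probabilities are known (Dwivedi et al., 2019). The usual dimension-free QMC theory assumes that successive coordinates matter less and less (Sloan and Woźniakowski, 1998), which fails for a homogeneous field. Hartung et al. (2021) avoid this assumption for lattice models that reduce to chains. For discrete spin systems, Anand et al. (2025) and Chen et al. (2026) improve on the Monte Carlo cost of estimating the normalizing constant.

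This paper addresses both difficulties for smooth Markov random fields on graphs of polynomial growth, under strong spatial mixing and a tail bound. Theorem 9 constructs $n$ points in $O(dn^{1+\epsilon})$ operations, including all work on the transport map. For $n$ above a threshold independent of $d$, they have the following properties.

- On each neighborhood in the graph, the star discrepancy with respect to $p$ is $n^{-1}(\log n)^{O(1)}$ with high probability, uniformly in $d$.
- A sum of $m$ smooth local functions of moderate growth is integrated with RMSE $O(\sqrt m\,n^{-1+\epsilon}+mn^{-a})$, where $a$ is arbitrarily large.
- No square-integrable function has variance more than $1+1/\log n$ times its variance under independent sampling through the same map.

The first ingredient is a way to choose the inputs. We reveal their binary digits one at a time. Each digit is a fair coin for its own point, but the $n$ coins are coupled so that their effects on nearby conditional distribution functions almost cancel. Matching inputs to the current points is the principle of array-RQMC and sequential QMC (L'Ecuyer et al., 2008; Gerber and Chopin, 2015). We replace their sorting step by the self-balancing walk of Alweiss et al. (2021). Harshaw et al. (2024) studied the trade-off between balance and worst-case variance, and Ercan (2026) uses balancing to obtain equal-weight rules with exact marginals.

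The second ingredient computes the required conditional probabilities to any inverse-polynomial accuracy in $n^{\epsilon}$ operations. We use a sparse triangular approximation (Vecchia, 1988; Bryutkin and Marzouk, 2025) and expand its importance weights over connected clusters. The idea that mixing makes a field perturbative at a larger scale goes back at least to Olivieri and Picco (1990). For related algorithmic expansions see Patel and Regts (2017), and Barvinok (2026), who treats continuous integrals with weak interactions. We evaluate the clusters by cutting them into small pieces, as Zbarsky (2019) does for self-avoiding walks.

Section 2 gives the background and assumptions. Section 3 describes the construction, and Section 4 analyzes it. Section 5 discusses its scope and limitations.

## 2 Background

### 2.1 QMC and RQMC

Given points $x^1,\dots,x^n$, write $\hat\mu_n(f)=n^{-1}\sum_l f(x^l)$. For $W\subseteq 1{:}d$, their star discrepancy on $W$ with respect to $p$ is

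$$
D^*_W=\sup_{t\in\mathbb R^W}\Big|\frac1n\sum_{l=1}^n\mathbf 1\{x^l_W\le t\}-p(x_W\le t)\Big|,
$$

where inequalities are componentwise. As in RQMC, our inputs $u^1,\dots,u^n$ will be dependent, while each one is uniform on $(0,1)^d$.

### 2.2 Transport map

A triangular transport map generates $x=\tau(u)$ recursively by $x_j=\tau_j(u_j\mid x_{<j})$, with $\tau_j$ increasing in $u_j$. We write $q$ for the law of $\tau(u)$ when $u$ is uniform. If each $\tau_j$ is the conditional quantile function of $p$, then $\tau$ is the Knothe–Rosenblatt map and $q=p$.

### 2.3 Markov random fields

Let $\mathcal X$ be $\mathbb R$ or $[-1,1]$, and let $p\propto e^{-V}$ on $\mathcal X^d$. The coordinates are the *sites* of a graph, whose closed balls are denoted by $B(i,\rho)$. We call $W_i=B(i,1)$ a *window*.

**Condition A (Local smooth factors).** There are integers $\kappa,D\ge1$ such that $|B(i,\rho)|\le\kappa\rho^D$ for all $i$ and $\rho\ge1$. We have $V=\sum_{i=1}^dV_i$, where $V_i$ is a smooth function of $x_{W_i}$. For every $r\ge1$ there is $\beta_r$ such that

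$$
|\partial^\lambda V_i(x)|\le\beta_r(1+\|x_{W_i}\|_\infty)^{\beta_r}\qquad\text{whenever }|\lambda|=r .
$$

For $M\ge1$, let $I_M=\mathcal X\cap[-M,M]$, and let $p_M$ be $p$ conditioned on $I_M^d$. A *conditioning* fixes some coordinates at values in $I_M$. Two conditionings *agree on* a set if they fix the same sites of that set at the same values.

**Condition B (Strong spatial mixing and tails).** There are $\beta,c,\theta>0$ such that the following hold for all $M\ge1$ and all sites $i$.

1. If $\rho\ge2$ is an integer and two conditionings $z,z'$ leave $i$ free and agree on $B(i,\rho)$, then
$$
|\log p_M(x_i\mid z)-\log p_M(x_i\mid z')|\le\beta M^\beta e^{-c\rho}\qquad\text{for all }x_i\in I_M .
$$
2. For all $S\subseteq1{:}d$ and $t\ge0$, we have $p(|x_i|>t\mid x_S\in I_M^S)\le\beta e^{-ct^\theta}$.

Replacing the graph by a fixed power of itself preserves both conditions, with a larger $\kappa$. Our results therefore cover windows of any fixed radius.

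Cost is measured in the real-number model. One operation is an arithmetic step, comparison, rounding, exponential, logarithm, memory access or uniform random draw. Listing the neighbors of a site, or evaluating one factor $V_i$, also counts as one operation.

## 3 Balanced inputs for transport maps

Fix $\epsilon\in(0,1)$ and $a\ge2$. Let $L=\log n$, and let $N$ be the power of two in $[n^{a+2},2n^{a+2})$. Put

$$
\gamma=\frac{\epsilon}{\kappa+2},\qquad \rho_*=\lceil2c^{-1}\log N\rceil,\qquad M=(3c^{-1}\log N)^{1/\theta},
$$

except that $M=1$ when $\mathcal X=[-1,1]$. Write $I=[-M,M]$ and $\pi=p_M$. Let $\Gamma$ consist of $N+1$ equally spaced points of $I$, including its endpoints.

Throughout, constants and the notations $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$, $a$ and the constants in the conditions, but not on $d$. We assume that $n$ exceeds a constant of this kind.

**The map.** Divide $I$ into $N^4$ equal cells, with endpoints $t_0<\dots<t_{N^4}$. Given $x_{<j}$, let $\tilde F_k$ approximate $\pi(x_j\le t_k\mid x_{<j})$ within $N^{-9}$, using the deterministic routine of Proposition 4. Set $\tilde F_0=0$ and $\tilde F_{N^4}=1$. The numbers

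$$
\frac{\tilde F_k+3kN^{-9}}{1+3N^{-5}},\qquad 0\le k\le N^4,
$$

increase strictly from $0$ to $1$. Their linear interpolant is a distribution function. Let $q_j$ be its density and $\tau_j(\cdot\mid x_{<j})$ its inverse. Binary search evaluates $\tau_j$ from $O(L)$ of the values $\tilde F_k$.

**The inputs.** Consider a point whose coordinates $x_{<j}$ have been generated. For a window $W$ and a dyadic interval $J\subseteq[0,1]$, define

$$
F_J(t)=|J|^{-1}\,\pi\big(x_W\le t,\ x_j\in\tau_j(J\mid x_{<j})\ \big|\ x_{<j}\big),\qquad t\in I^W .
$$

Up to the small error in $\tau_j$, this is the conditional distribution function of the window given $u_j\in J$. If $J^-$ and $J^+$ are the halves of $J$, then

$$
F_{J^\pm}=F_J\pm g,\qquad\text{where } g=\tfrac12(F_{J^+}-F_{J^-}).\tag{1}
$$

Choosing the next digit thus chooses a sign for $g$. Lemma 6 represents $g$ by a sparse vector, and Lemma 7 chooses signs that balance these vectors.

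**Algorithm.** For $j=1,\dots,d$, do the following.

1. Set $J_l=[0,1]$ for $l=1,\dots,n$.
2. Repeat $2\log_2N$ times:
   - For each $l$, concatenate the vectors of Lemma 6 over the windows $W_i$ with $i\in B(j,\rho_*)$.
   - Divide by $C_0L^{(\kappa+D)/2}$, where the constant $C_0$ makes all norms at most one.
   - Draw signs $s_1,\dots,s_n$ for these vectors by Lemma 7, and replace each $J_l$ by its half $J_l^{s_l}$.
3. Draw $u^l_j$ uniformly from $J_l$, independently over $l$, and set $x^l_j=\tau_j(u^l_j\mid x^l_{<j})$.

## 4 Theoretical analysis

We first give a sufficient condition for Condition B. We then analyze the map, followed by the balancing step. The main theorem follows by adding the errors introduced at the individual sites.

### 4.1 Sufficient conditions on the target

**Condition C (Strong log-concavity).** We have $\mathcal X=\mathbb R$, and there are $\alpha,\Lambda>0$ such that $\nabla^2V\succeq\alpha\,\mathrm{Id}$ and $\sum_{k\ne j}|\partial_j\partial_kV|\le\Lambda$ everywhere, for all $j$.

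The ratio $\Lambda/\alpha$ may be arbitrarily large. Correlation decay under convexity is classical (Helffer and Sjöstrand, 1994). We prove the form needed here.

**Proposition 1.** *Conditions A and C imply Condition B with $\theta=2$ and constants independent of $d$.*

*Proof.* Choose $c>0$ with $\Lambda(e^{4c}-1)\le\alpha/2$. Fix $i$, and put $\omega_j=e^{-2c\,\mathrm{dist}(i,j)}$ and $\langle v,v'\rangle_\omega=\sum_j\omega_j^2v_jv_j'$. An entry $H_{jk}$ of $H=\nabla^2V$ vanishes unless $\mathrm{dist}(j,k)\le2$, in which case $|\omega_j-\omega_k|\le(e^{4c}-1)\omega_k$. Hence

$$
\langle v,Hv\rangle_\omega=\sum_{j,k}H_{jk}\omega_j\omega_kv_jv_k+\sum_{j\ne k}H_{jk}\omega_j(\omega_j-\omega_k)v_jv_k\ \ge\ \frac\alpha2|v|_\omega^2 .\tag{2}
$$

This remains true for principal submatrices and after adding a nonnegative diagonal matrix.

*Tails.* Condition on $x_S\in I_M^S$. Integration by parts gives $\mathbb E[x_j\partial_jV]\le1$, since any boundary terms are nonpositive. By (2),

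$$
\frac\alpha2\mathbb E|x|_\omega^2\le\mathbb E\langle x,\nabla V(x)-\nabla V(0)\rangle_\omega\le\sum_j\omega_j^2+|\nabla V(0)|_\omega\big(\mathbb E|x|_\omega^2\big)^{1/2}.
$$

Condition A bounds $\sum_j\omega_j^2$ and $|\nabla V(0)|_\omega$, so $\mathbb Ex_i^2=O(1)$. The conditioned law is $\alpha$-strongly log-concave. It therefore satisfies $\mathbb P(|x_i-\mathbb Ex_i|>t)\le2e^{-\alpha t^2/2}$ (Ledoux, 2001). This gives B2, after adjusting the constants.

*Mixing.* Each of the two conditional densities in B1 is an average over the free coordinates outside $B(i,\rho)$. We may therefore assume that both conditionings fix all those coordinates. Let $F$ be the remaining free sites other than $i$. We have

$$
\frac{d}{dt}\log p_M(t\mid z)=-\mathbb E_{p_M}[\partial_iV\mid x_i=t,\ z].
$$

Let $U,U'$ be the two resulting potentials on $\mathbb R^F$, with the box constraint replaced by the convex penalty $k\sum_{j\in F}(|x_j|-M)_+^3$. Their gradients differ only at sites at distance at least $\rho-1$ from $i$. Thus

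$$
|\nabla U-\nabla U'|_\omega\le e_\rho:=2M\Lambda(\kappa\rho^D)^{1/2}e^{-2c(\rho-1)} .
$$

Run stationary Langevin diffusions $X,X'$ for $U,U'$ with the same Brownian motion. By (2),

$$
|X_s-X_s'|_\omega\le e^{-\alpha s/2}|X_0-X_0'|_\omega+2e_\rho/\alpha .
$$

The function $\partial_iV$ depends only on $B(i,2)$, and it is $\Lambda e^{4c}$-Lipschitz in $x_F$ for $|\cdot|_\omega$. Let $s\to\infty$ and then $k\to\infty$. The two logarithmic derivatives differ by $O(Me^{-c\rho})$. Two continuous probability densities on $I_M$ agree at some point, so their logarithms differ by $O(M^2e^{-c\rho})$. ∎

**Example 1 (Lattice models).** On any finite subgraph of $\mathbb Z^D$, let

$$
V(x)=\frac\alpha2\sum_ix_i^2+\frac{\alpha'}2\sum_{i\sim j}(x_i-x_j)^2+\sum_i\varphi_i(x_i),\qquad\alpha>0,\ \alpha'\ge0 .
$$

Conditions A and C hold for spatial logistic regression, where $\varphi_i(t)=\log(1+e^t)-y_it$ with $y_i\in\{0,1\}$. They also hold for the convex $\phi^4$ model, where $\varphi_i$ is a fixed positive multiple of $t^4$.

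**Example 2 (Fixed dimension).** Take the complete graph and $V_1=V$. Then B1 is vacuous. B2 follows from its case $S=\emptyset$, because the conditioning event contains $[-1,1]^d$. Thus every smooth potential with polynomially bounded derivatives and stretched-exponential tails is covered, with constants that depend on the target. Convexity is not required.

We assume Conditions A and B from now on. On $I^d$, every derivative of $V_i$ of fixed positive order is bounded by $L^{O(1)}$.

**Lemma 2.**

(a) *Every one-dimensional conditional density of $\pi$ has an $L^{O(1)}$-Lipschitz logarithm and lies between $\exp(-L^{O(1)})$ and $L^{O(1)}$.*

(b) *If two conditionings agree on $B(i,\rho+1)$ with $\rho\ge2$, the corresponding laws of $x_{W_i}$ under $\pi$ differ by at most $L^{O(1)}e^{-c\rho}$ in total variation.*

(c) *We have $-\log p(I^d)\le dN^{-2}$. The laws of $x_{W_i}$ under $p$ and $\pi$ differ by at most $1/N$ in total variation.*

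*Proof.* In (a), the logarithmic derivative is a conditional expectation of $-\partial_jV$. The two bounds follow because the density integrates to one over $I$.

For (b), reveal the free sites of $W_i$ one at a time and apply B1 to each.

For (c), impose the constraints $x_j\in I$ successively. By B2, each fails with conditional probability at most $\beta N^{-3}$, which proves the first claim. Next let $B=B(i,\rho_*)$, and let $\mathcal E$ be the event that all coordinates in $B(i,\rho_*+2)$ lie in $I$. Then $p(\mathcal E^c)\le L^{O(1)}N^{-3}$. Given $\mathcal E$ and $x_{B^c}$, the law of $x_B$ is $\pi(\cdot\mid z)$, where $z$ is $x_{B^c}$ clipped to $I$. This is because factors involving $B$ involve only sites of $B(i,\rho_*+2)$. Now apply (b) to $z$ and the empty conditioning. ∎

### 4.2 Computing the transport map

We use hierarchical interpolation twice. Fix an integer $\sigma\ge1$ and a compact interval. Let $P_\ell$ denote piecewise polynomial interpolation of degree $\sigma$ on $2^\ell$ equal cells. Each cell has $\sigma+1$ equally spaced nodes, including its endpoints. Put $\Delta_0=P_0$ and $\Delta_\ell=P_\ell-P_{\ell-1}$.

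The number $\Delta_\ell g(z)$ is a combination of $O(1)$ values of $g$ with $O(1)$ coefficients. All these values are taken in one closed cell $K\ni z$ of level $\max(\ell-1,0)$. For $\ell\ge1$, the combination annihilates polynomials of degree at most $\sigma$, so

$$
|\Delta_\ell g(z)|\le C|K|^\sigma\sup_K|g^{(\sigma)}| .\tag{3}
$$

The next lemma is a version of the inductive zero-freeness argument for polymer models; see Scott and Sokal (2005).

**Lemma 3.** *Let $\xi_i$ be complex random variables indexed by a finite graph with all degrees less than $Q$. Suppose that families indexed by disjoint sets with no edge between them are independent, and that $|\xi_i|\le\eta:=1/(8Q^2)$. Then $\Xi_T=\mathbb E\prod_{i\in T}(1+\xi_i)$ is nonzero for every vertex set $T$, and*

$$
|\Xi_T/\Xi_{T\setminus\{i\}}-1|\le4\eta\qquad\text{for all }i\in T .
$$

*Proof.* We use induction on $|T|$. Expand the product and group its terms by the connected component $S$ containing $i$. If $\bar S$ consists of $S$ and its neighbors, then

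$$
\Xi_T-\Xi_{T\setminus\{i\}}=\sum_{\substack{i\in S\subseteq T\\ S\text{ connected}}}\mathbb E\Big[\prod_{j\in S}\xi_j\Big]\,\Xi_{T\setminus\bar S}.
$$

By induction, $|\Xi_{T\setminus\bar S}/\Xi_{T\setminus\{i\}}|\le(1-4\eta)^{-Q|S|}\le2^{|S|}$. A connected set of size $k$ containing $i$ is traced by a walk from $i$ of length $2(k-1)$, so there are at most $Q^{2(k-1)}$ such sets. Finally, $\sum_{k\ge1}Q^{2(k-1)}(2\eta)^k\le4\eta<1$. ∎

**Proposition 4.** *Fix $a'>0$. Let $E$ be an event that restricts at most $\kappa+1$ coordinates to given intervals. For any $j$ and $x_{<j}\in I^{j-1}$, the probability $\pi(E\mid x_{<j})$ can be computed deterministically within $n^{-a'}$ in $O(n^\gamma)$ operations.*

*Proof.* Substitute the fixed values into $E$ and into the factors, and regard the fixed sites as independent uniform variables. This preserves B1 for the present $M$, as well as the derivative bounds on $I^d$. We use nothing else, so it suffices to compute $\pi(E)$.

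Put $R=\lceil(\log L)^2\rceil$, and note that $L^{O(1)}=e^{o(R)}$. Divide $I$ into $2^R$ cells of width $h=2M/2^R$. Their left endpoints form a set $\mathcal Y$ containing $0$.

*Step 1: a proposal with small local weights.* Greedily color the sites with $\chi\le\kappa R^D$ colors, so that distinct sites within distance $R$ have different colors. Let the parents $\mathrm{pa}(j)$ be the sites of $B(j,R)$ with smaller color than $j$.

Consider the distribution on $\mathcal Y^{B(j,R)}$ proportional to $e^{-V}$, with all other coordinates set to zero. Let $r_j(y_j\mid y_{\mathrm{pa}(j)})$ be its conditional distribution at $j$. Direct summation evaluates $r_j$ in $2^{R^{O(1)}}=n^{o(1)}$ operations. The product $r=\prod_jr_j$ is a probability distribution on $\mathcal Y^d$.

Whenever $S\cap B(j,R)=\mathrm{pa}(j)$, we have

$$
\Big|\log\frac{h\,\pi(y_j\mid y_S)}{r_j(y_j\mid y_{\mathrm{pa}(j)})}\Big|\le L^{O(1)}(e^{-cR}+h).\tag{4}
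$$

Indeed, B1 lets us fix all coordinates outside the ball at zero. The conditional density is then a ratio of two integrals over at most $\kappa R^D$ variables. Their Riemann sums have logarithmic errors at most $hL^{O(1)}$.

Let $U(y)=-V(y)-\log r(y)$. The change in $U$ caused by changing $y_i$ depends only on coordinates in $B(i,2R)$. To bound it, let $\mathcal D\subseteq B(i,\chi R)$ consist of $i$ and all its descendants. Factor $\pi(y_{\mathcal D}\mid y_{\mathcal D^c})$ by the chain rule, in order of increasing color. The conditioning set $S_j$ for $j\in\mathcal D$ meets $B(j,R)$ exactly in $\mathrm{pa}(j)$, because every site of larger color in that ball belongs to $\mathcal D$. For $j\notin\mathcal D$, the factor $r_j$ does not involve $y_i$. Hence

$$
U(y)=\sum_{j\in\mathcal D}\log\frac{h\,\pi(y_j\mid y_{S_j})}{r_j(y_j\mid y_{\mathrm{pa}(j)})}+\text{terms independent of }y_i .
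$$

By (4), changing $y_i$ changes $U$ by at most $L^{O(1)}(e^{-cR}+h)$.

Define $\phi_i(y)=U(y_1,\dots,y_i,0,\dots,0)-U(y_1,\dots,y_{i-1},0,\dots,0)$. Let $X=Y+h\zeta$, where $Y\sim r$ and $\zeta$ is independent and uniform on $[0,1)^d$. The density of $\pi$ with respect to the law of $X$ is proportional to $\prod_iw_i$, where

$$
w_i=\exp\{\phi_i(Y)+V_i(Y)-V_i(X)\},\qquad|w_i-1|\le\delta:=e^{-c_1R}
$$

for a constant $c_1>0$. Generate $Y$ by inversion, using independent randomness at each site. Then $w_i$ and $X_i$ depend only on the randomness in $B(i,R_1)$, where $R_1=(\chi+2)R$.

*Step 2: expansion over clusters.* Link two sites if their distance is at most $2R_1$. Add a vertex $0$, linked to all sites within $2R_1$ of a coordinate of $E$. The degrees of this graph are less than some $Q=R^{O(1)}$. Define

$$
\mu_T=\frac{\mathbb E[\mathbf 1_E(X)\prod_{i\in T}w_i]}{\mathbb E[\prod_{i\in T}w_i]},\qquad m_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mu_T .
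$$

Möbius inversion gives $\pi(E)=\mu_{1:d}=\sum_Sm_S$. If $S\cup\{0\}$ is disconnected, the weights outside the component of $0$ cancel from every $\mu_T$ with $T\subseteq S$, by independence. In that case $m_S=0$.

To bound the other terms, replace $w_i$ by $1+z_i(w_i-1)$ with complex $|z_i|\le\eta/\delta$. Lemma 3, with $\xi_0=\eta\mathbf 1_E(X)$, shows that $\mu_T(z)$ is analytic and $|\mu_T(z)|\le4$. The function $m_S(z)$ vanishes when $z_i=0$ for some $i\in S$. The Schwarz lemma in each variable gives

$$
|m_S|\le4(2\delta/\eta)^{|S|}.
$$

At most $Q^{2k}$ sets of size $k$ contribute, and $2Q^2\delta/\eta\le e^{-c_1R/2}$. Keeping only $|S|\le K_0$, for a suitable $K_0=O(L/R)$, therefore causes an error of at most $n^{-a'}/2$.

The remaining pairs $T\subseteq S$ can be listed in $\exp(O(L\log R/R))=n^{o(1)}$ operations. Each denominator is at least $2^{-K_0}=n^{-o(1)}$. It thus suffices to compute every numerator and denominator within $n^{-a'-1}$. We treat the numerators; the denominators are the case without an indicator.

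*Step 3: integration within cells.* The function

$$
H(\zeta)=\mathbb E\Big[\mathbf 1_E(X)\prod_{i\in T}w_i\ \Big|\ \zeta\Big]
$$

depends on $k\le\kappa K_0+\kappa+1=o(L)$ variables. In each coordinate, the indicator can change at only two values of $\zeta_j$, and these do not depend on $Y$. Cutting there gives $O(1)$ boxes. On each box we freeze the indicator, extend $H$ to the boundary, and rescale to the unit cube.

Derivatives of $w_i$ in $\zeta$ of fixed order are bounded, and each variable occurs in at most $\kappa$ weights. The product rule gives $|\partial^\lambda H|\le C^{k+K_0}=n^{o(1)}$ for $\lambda\in\{0,\dots,\sigma\}^k$. Applying (3) in each variable, we obtain

$$
\|\Delta_{\ell_1}\otimes\dots\otimes\Delta_{\ell_k}H\|_\infty\le n^{o(1)}2^{-\sigma|\ell|}.
$$

These terms sum to $H$. Following Smolyak (1963), integrate exactly those with $|\ell|\le m$. Each uses at most $C^k2^{|\ell|}$ values of $H$. Since $\sum_\ell2^{-|\ell|}=2^k$, the total is at most $n^{o(1)}4^m$ values, and the error is at most $n^{o(1)}2^{-(\sigma-1)m}$. Take $2^m\asymp n^{\gamma/3}$ and $\sigma>1+3(a'+2)/\gamma$. This gives the required accuracy from $n^{2\gamma/3+o(1)}$ values.

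*Step 4: summation over cells.* It remains to evaluate $H$ in $n^{o(1)}$ operations. Let $A$ contain the coordinates of $E$, the sites within $2R$ of $T$, and all their ancestors. Then $|A|\le LR^{O(1)}$. The value $H(\zeta)$ is a sum over $y_A\in\mathcal Y^A$ of a product of factors, namely the $r_j$ for $j\in A$, the $w_i$ for $i\in T$, and one-site indicators. Each factor involves a set of diameter at most $4R$.

We cut $A$ by region growing (Awerbuch, 1985). Put $t=L^{1/(D+1)}$. Choose a remaining site $v$, and let $A_e$ be the remaining sites within distance $4Re$ of $v$. Take the first integer $e\ge0$ with $|A_{e+1}|\le(1+1/t)|A_e|$; then $e\le t\log_2|A|$. Declare $A_e$ a piece, put $A_{e+1}\setminus A_e$ in a separator, remove both, and repeat.

The separator has at most $|A|/t$ sites, and each piece has at most $t^DR^{O(1)}$ sites. Different pieces are more than $4R$ apart, so the sum factorizes once the separator values are fixed. Enumeration therefore costs

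$$
\exp\big(L^{D/(D+1)}R^{O(1)}\big)=n^{o(1)} .
$$

The whole computation uses only sites within distance $L^{O(1)}$ of the coordinates of $E$. We color these sites first. The rest of the coloring is needed only in the analysis, so the cost does not depend on $d$. ∎

**Lemma 5.** *For every $x_{<j}$, we have $\|q_j-\pi(\cdot\mid x_{<j})\|_{L^1}\le N^{-3}$. Moreover, $\mathrm{KL}(q\,\|\,p)\le d/N$.*

*Proof.* Write $\pi_j$ for the conditional density. The errors in the cell masses sum to $O(N^{-5})$. By Lemma 2(a), averaging $\pi_j$ within the cells changes it by at most $L^{O(1)}N^{-4}$ in $L^1$. This proves the first claim.

Both $|\log q_j|$ and $|\log\pi_j|$ are at most $L^{O(1)}$, so

$$
\mathrm{KL}(q_j\,\|\,\pi_j)\le\int(q_j-\pi_j)\log\frac{q_j}{\pi_j}\le L^{O(1)}N^{-3}.
$$

Now use the chain rule, the identity $\mathrm{KL}(q\|p)=\mathrm{KL}(q\|\pi)-\log p(I^d)$, and Lemma 2(c). ∎

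### 4.3 Balancing the inputs

The function $g$ in (1) has far too many values on $\Gamma^W$ to list. It is smooth away from a few coordinate hyperplanes, which gives it a short representation.

**Lemma 6.** *For each window $W$ there are vectors $\Psi(t)$, $t\in\Gamma^W$, with $|\Psi(t)|^2\le CL^\kappa$ and the following property. For every $g$ in (1) with $|J^\pm|\ge N^{-2}$, one can compute a vector $v$ with $O(n^{\gamma\kappa})$ nonzero entries such that*

$$
|v|^2\le CL^\kappa,\qquad\max_{t\in\Gamma^W}|g(t)-\langle v,\Psi(t)\rangle|\le1/N .
$$

*The cost is $O(n^{\gamma(\kappa+1)})$.*

*Proof.* Choose a constant $\sigma$ with $n^{\gamma\sigma}\ge N^5$. Interpolation on $I$ at level $\log_2N$ reproduces every function on $\Gamma$. Hence, on $\Gamma^W$,

$$
g=\sum_{\ell\in\{0,\dots,\log_2N\}^W}\Big(\bigotimes_{w\in W}\Delta_{\ell_w}\Big)g .
$$

Expand each term in the tensor nodal basis of its level. Let $v^*$ list all the coefficients, and let $\Psi(t)$ list the basis functions evaluated at $t$. For each $\ell$, only $O(1)$ basis functions are nonzero at $t$, and they are bounded. Thus $\Psi(t)$ has $O(L^\kappa)$ nonzero entries, each of size $O(1)$.

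The function $g$ is the distribution function of a signed measure $\nu$ on $I^W$. By Lemma 5, $|\nu|(I^W)\le2$. In one variable, a coefficient functional with cell $K$ annihilates the function $t\mapsto\mathbf 1\{y\le t\}$ for every $y\in I\setminus K$. A tensor coefficient is therefore at most $C|\nu|(\prod_wK_w)$ in absolute value. For each $\ell$, these boxes have bounded overlap, counted with multiplicity. It follows that $|v^*|^2\le CL^\kappa$.

We now discard most coefficients. As a function of $t_w$, the function $g$ has at most three breakpoints.

- If $w<j$, it is locally constant away from $x_w$.
- If $w=j$, it is smooth away from the images under $\tau_j$ of the endpoints of $J^\pm$.
- If $w>j$, it is smooth throughout $I$.

Away from the breakpoints, $|\partial_{t_w}^\sigma g|\le N^2L^{O(1)}$. Indeed, for $w\ge j$ the first derivative integrates the conditional density over part of the hyperplane $x_w=t_w$. Further derivatives multiply the integrand by a polynomial in derivatives of $V$. Lemma 2(a) bounds the integral over the full hyperplane.

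Keep a coefficient if, for every $w$, either $2^{\ell_w}\le n^\gamma$ or its cell $K_w$ contains a breakpoint. This leaves $O(n^{\gamma\kappa})$ coefficients. Applying (3) in a coordinate that violates the rule shows that each discarded coefficient is at most $N^{-2}$. Proposition 4 computes each retained coefficient within $N^{-2}$. The resulting vector $v$ has both stated properties. ∎

The next algorithm is the self-balancing walk of Alweiss et al. (2021). We give a short analysis that also bounds the covariance of the signs.

**Lemma 7.** *Given vectors $v_1,\dots,v_n$ of norm at most one, one can draw signs $s_1,\dots,s_n$ with the following properties.*

(a) *Each $s_l$ is uniform on $\{-1,1\}$.*

(b) *For every $y\in\mathbb R^n$, we have $\mathbb E\langle y,s\rangle^2\le(1+1/L)|y|^2$.*

(c) *For any fixed family of at most $(2N)^\kappa$ vectors $\psi$, with probability at least $1-2/N$ all of them satisfy $|\sum_ls_l\langle v_l,\psi\rangle|\le CL|\psi|$.*

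*Up to a logarithmic factor, the cost is linear in $n$ plus the total number of nonzero entries.*

*Proof.* Put $\Theta=4\log N$. Successively for $l=1,\dots,n$, let

$$
m_l=-\Theta^{-1}\sum_{k<l}\tilde s_k\langle v_k,v_l\rangle .
$$

If $|m_l|\le1$, draw $\tilde s_l\in\{-1,1\}$ with mean $m_l$. Otherwise set $\tilde s_l=m_l$. Output $s_l=\operatorname{sign}\tilde s_l$. Storing $\sum_{k<l}\tilde s_kv_k$ in a search tree gives the cost bound. The law of $\tilde s$ is invariant under negation, which proves (a).

The variables $\xi_l=\tilde s_l-m_l$ are martingale differences, each with a conditional range of length at most two. We have $A\tilde s=\xi$, where $A$ is unit lower triangular with $A_{lk}=\langle v_k,v_l\rangle/\Theta$ for $k<l$. For every $z\in\mathbb R^n$,

$$
z^{\mathsf T}Az\ge\Big(1-\frac1{2\Theta}\Big)|z|^2+\frac1{2\Theta}\Big|\sum_lz_lv_l\Big|^2 .\tag{5}
$$

Given $y$, let $z$ solve $A^{\mathsf T}z=y$. Then $\langle y,\tilde s\rangle=\langle z,\xi\rangle$ and $z^{\mathsf T}Az=\langle y,z\rangle$. By (5),

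$$
\mathbb E\langle y,\tilde s\rangle^2\le|z|^2\le\Big(1-\frac1{2\Theta}\Big)^{-2}|y|^2 .\tag{6}
$$

If $y_l=\langle v_l,\psi\rangle$, then $\langle y,z\rangle\le\frac\Theta2|\psi|^2+\frac1{2\Theta}|\sum_lz_lv_l|^2$. Now (5) gives $|z|^2\le\Theta|\psi|^2$. By the Azuma–Hoeffding inequality,

$$
\mathbb P\Big(\Big|\sum_l\tilde s_l\langle v_l,\psi\rangle\Big|>t|\psi|\Big)\le2e^{-t^2/(2\Theta)} .\tag{7}
$$

Apply (7) to the first $l-1$ vectors, with $\psi=v_l$. This gives $\mathbb P(|m_l|>1)\le2N^{-2}$, and hence $\mathbb P(s\ne\tilde s)\le2nN^{-2}$.

On the event $s\ne\tilde s$, use $\langle y,s\rangle^2\le n|y|^2$. Together with (6) and $\Theta\ge16L$, this proves (b). Part (c) follows from (7), with $t=CL$, and a union bound. ∎

### 4.4 Error rate of the balanced estimator

For $0\le j\le d$, let

$$
G^l_{ij}(t)=\pi(x_{W_i}\le t\mid x_{\le j}=x^l_{\le j}).
$$

As $j$ increases, this passes from $\pi(x_{W_i}\le t)$ to $\mathbf 1\{x^l_{W_i}\le t\}$. The error that site $j$ introduces in window $W_i$ is

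$$
Y_{ij}=\max_{t\in\Gamma^{W_i}}\Big|\frac1n\sum_l\big(G^l_{ij}(t)-G^l_{i,j-1}(t)\big)\Big|\le1 .
$$

**Lemma 8.** *If $\mathrm{dist}(i,j)\le\rho_*$, then $Y_{ij}\le CL^{\kappa+D/2+2}/n$ with probability at least $1-5n/N$. If either index is fixed, the sum of $Y_{ij}$ over pairs with $\mathrm{dist}(i,j)>\rho_*$ is at most $1/N$, by termwise deterministic bounds.*

*Proof.* Suppose first that $\rho=\mathrm{dist}(i,j)>\rho_*$. The conditionings on $x_{\le j}$ and $x_{<j}$ agree on $B(i,\rho-1)$. Lemma 2(b) gives $Y_{ij}\le L^{O(1)}e^{-c\rho}$, and

$$
L^{O(1)}\sum_{\rho>\rho_*}\rho^De^{-c\rho}\le1/N .
$$

Now let $\mathrm{dist}(i,j)\le\rho_*$. At the start of site $j$, we have $F_{J_l}=G^l_{i,j-1}$. Each round adds $s_lg_l$ to this function, by (1). Conditionally on the past, Lemmas 6 and 7(c) show that

$$
\max_{t\in\Gamma^{W_i}}\Big|\sum_ls_lg_l(t)\Big|\le CL\cdot L^{(\kappa+D)/2}\cdot L^{\kappa/2}+n/N
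$$

with probability at least $1-2/N$. There are $O(L)$ rounds.

It remains to compare the final $F_{J_l}$ with $G^l_{ij}$. Given the earlier sites, $J_l$ is uniform among $N^2$ intervals. Its closed image under $\tau_j$ therefore meets $\Gamma$ with probability at most $4/N$.

Suppose that it does not. Then the image has length at most $2M/N$. On this image, for $t\in\Gamma^{W_i}$, the function

$$
y\mapsto\pi(x_{W_i}\le t\mid x^l_{<j},\ x_j=y)
$$

is $L^{O(1)}$-Lipschitz, because its derivative is a covariance of an indicator with $-\partial_jV$. By Lemma 5, $F_{J_l}(t)$ is an average of this function over the image, multiplied by a factor within $1/N$ of one. Thus $|F_{J_l}(t)-G^l_{ij}(t)|\le L^{O(1)}/N$. A union bound over rounds and points completes the proof. ∎

We can now state the main result.

**Theorem 9.** *Assume Conditions A and B; in particular, Conditions A and C suffice. Fix $\epsilon\in(0,1)$ and $a\ge2$. There are positive constants $C,b,n_0$, depending only on $\epsilon$, $a$ and the constants in the conditions, such that the following holds for all $d$ and all $n\ge n_0$.*

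*The algorithm of Section 3 uses at most $Cdn^{1+\epsilon}$ operations. It returns points $x^l=\tau(u^l)$, where $\tau$ is a deterministic triangular map depending on $n$, and each $u^l$ is uniform on $(0,1)^d$.*

(i) *The common law $q$ of the points satisfies $\mathrm{KL}(q\,\|\,p)\le dn^{-a}$.*

(ii) *For every $f\in L^2(q)$,*
$$
\operatorname{Var}\hat\mu_n(f)\le\Big(1+\frac1{\log n}\Big)\frac{\operatorname{Var}_qf}{n}.
$$

(iii) *For every site $i$, with probability at least $1-n^{-a}$,*
$$
D^*_{W_i}\le C\,\frac{(\log n)^{\kappa+3D/2+2}}{n}.
$$

(iv) *Let $f=\sum_{i\in T}f_i(x_{W_i})$ with $T\subseteq1{:}d$. Suppose that for every $v\subseteq W_i$, including $v=\emptyset$, the mixed derivative $\partial^vf_i$ is continuous and bounded in absolute value by $\exp(b\|x_{W_i}\|_\infty^\theta)$. Then*
$$
\big(\mathbb E|\hat\mu_n(f)-\mathbb E_pf|^2\big)^{1/2}\le\sqrt{|T|}\,n^{-1+\epsilon}+|T|\,n^{-a}.
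$$

*Proof.* For each point and site there are $O(L)$ rounds, each involving $O(L^D)$ windows. By Proposition 4 and Lemmas 6 and 7, the total cost is $dn^{1+\gamma(\kappa+1)}L^{O(1)}\le Cdn^{1+\epsilon}$.

Given the whole past, each digit is fair by Lemma 7(a), and the draw in step 3 is uniform. Hence each $u^l$ is uniform. Part (i) follows from Lemma 5.

*(ii).* Reveal a single uniform vector $u$ in the stages used by the algorithm: for each $j$, first the leading digits one at a time, and then the remainder. Let $\sum_k\Phi_k(u)$ be the resulting martingale decomposition of $f(\tau(u))-\mathbb E_qf$. The sums $\sum_l\Phi_k(u^l)$ are martingale differences for the joint history of all points.

At a digit stage, $\Phi_k(u^l)=s_ly_l$, where $y_l$ is determined by the past, so Lemma 7(b) applies. At a remainder stage, the terms are conditionally independent. In either case,

$$
\mathbb E\Big(\sum_l\Phi_k(u^l)\Big)^2\le(1+1/L)\,n\,\mathbb E\,\Phi_k(u)^2 .
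$$

Summing over $k$ proves (ii).

*(iii).* The discrepancy with respect to $\pi$, restricted to $t\in\Gamma^{W_i}$, is at most $\sum_jY_{ij}$. There are $O(L^D)$ sites within distance $\rho_*$ of $i$. Lemma 8 therefore gives the stated bound on the grid, except with probability $L^{O(1)}n/N\le n^{-a}$. Monotonicity and Lemma 2(a) extend it to all $t$, with an additional error $L^{O(1)}/N$. By Lemma 2(c), replacing $\pi$ by $p$ adds at most $1/N$.

*(iv).* Choose $b<c/2$ so small that $e^{bM^\theta}\le n^{\epsilon/2}$. Below, $A_n$ denotes a bound of the form $n^{\epsilon/2}L^{O(1)}$.

By B2, $\|f_i\|_{L^2(p)}=O(1)$. Lemma 2(c) and the Cauchy–Schwarz inequality give $|\mathbb E_pf_i-\mathbb E_\pi f_i|\le A_n/N$.

Let $\bar f_i$ be $f_i$ with its arguments rounded up to $\Gamma$, and put $\bar f=\sum_{i\in T}\bar f_i$. On $I^{W_i}$ we have $|f_i-\bar f_i|\le A_n/N$. Summation by parts in each variable gives

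$$
\bar f_i(x)=\sum_{t\in\Gamma^{W_i}}c_{it}\mathbf 1\{x_{W_i}\le t\},\qquad\sum_t|c_{it}|\le(1+2M)^\kappa n^{\epsilon/2}\le A_n .
$$

Consequently $\hat\mu_n(\bar f)-\mathbb E_\pi\bar f=\sum_jZ_j$, where

$$
Z_j=\sum_{i\in T}\sum_tc_{it}\,\frac1n\sum_l\big(G^l_{ij}(t)-G^l_{i,j-1}(t)\big),\qquad|Z_j|\le A_n\sum_{i\in T}Y_{ij}.
$$

By Lemma 8 and $N\ge n^4$, every row sum and column sum of the matrix $(\|Y_{ij}\|_{L^2})$ is at most $L^{O(1)}/n$. Hence

$$
\sum_j\mathbb EZ_j^2\le|T|\,A_n^2L^{O(1)}n^{-2}.
$$

Let $\mathcal F_j$ be the history through site $j$. By Lemma 5, each difference $G^l_{ij}(t)-G^l_{i,j-1}(t)$ has conditional mean at most $N^{-3}$ in absolute value, given $\mathcal F_{j-1}$. Use this for nearby pairs and Lemma 8 for distant pairs. We obtain

$$
\sum_j|\mathbb E[Z_j\mid\mathcal F_{j-1}]|\le2|T|A_n/N .
$$

The variables $Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}]$ are orthogonal. The total RMSE is therefore at most $A_nL^{O(1)}(\sqrt{|T|}/n+|T|/N)$, which proves (iv). ∎

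**Remark.** If $d\le n^{a-1}$, part (iii) holds for all windows at once with probability at least $1-1/n$. When $\theta=2$, part (iv) covers, after scaling, every function on a window that satisfies the growth condition of Liu (2024) for the Gaussian base transformation.

The power of $n$ in (iii) cannot be improved, and windows cannot be replaced by arbitrary pairs of sites. The second assertion uses the bound of Welch (1974).

**Proposition 10.** *Any $n$ points satisfy $D_W^*\ge1/(2n)$ for every nonempty $W$. If $p$ is standard Gaussian and $d\ge2n$, then any $n$ points satisfy $D^*_{\{i,j\}}\ge1/(8\sqrt{2n})$ for some $i\ne j$.*

*Proof.* A marginal distribution function of $p$ is continuous, while its empirical version has a jump of at least $1/n$. This proves the first claim.

For the second, let $S_{li}=2\cdot\mathbf 1\{x_i^l\le0\}-1$ and $H=S^{\mathsf T}S/n$. This matrix has unit diagonal and rank at most $n$. Therefore $\sum_{i\ne j}H_{ij}^2\ge d^2/n-d\ge d^2/(2n)$, and some $i\ne j$ has $|H_{ij}|\ge(2n)^{-1/2}$. The product of two different signs has mean zero under $p$. Expanding it into indicators gives $|H_{ij}|\le8D^*_{\{i,j\}}$. ∎

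## 5 Practical considerations

**Size of the constants.** Theorem 9 is a complexity result. The threshold $n_0$ produced by the proof is far beyond practical sample sizes, mainly because of Proposition 4. It depends on $D$ and on the mixing rate, and under Condition C it depends on $\Lambda/\alpha$. We report no numerical experiments.

**Trained maps.** The uniformity of the inputs and the variance bound (ii) use only parts (a) and (b) of Lemma 7. They remain valid for any measurable map, including a trained flow, and for any vectors of norm at most one computed from the past. One can therefore replace Proposition 4 by a cheap approximation and keep these two guarantees. Parts (i), (iii) and (iv) require the accuracy specified above.

**Scope.** Condition A excludes potentials with exponentially growing derivatives, such as Poisson likelihoods with a logarithmic link. Models with dense interactions, or with a parameter coupled to every site, are covered only as in Example 2, with constants that depend on the dimension. We do not know whether Theorem 9 extends to all graphs of bounded degree.

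## References

Aistleitner, C., Bilyk, D., and Nikolov, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer.

Aistleitner, C. and Dick, J. (2014). Low-discrepancy point sets for non-uniform measures. *Acta Arithmetica*, 163.

Alweiss, R., Liu, Y. P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. In *STOC*.

Anand, K., Feng, W., Freifeld, G., Guo, H., and Wang, J. (2025). Approximate counting for spin systems in sub-quadratic time. *TheoretiCS*, 4.

Awerbuch, B. (1985). Complexity of network synchronization. *Journal of the ACM*, 32.

Bansal, N. and Jiang, H. (2025). Quasi-Monte Carlo beyond Hardy–Krause. In *SODA*.

Barvinok, A. (2026). Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556.

Bryutkin, A. and Marzouk, Y. (2025). Neural triangular transport maps: A new approach towards sampling in lattice QCD. arXiv:2510.13112.

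Chen, J., Jiang, H., and Kirk, N. (2025). High-dimensional quasi-Monte Carlo via combinatorial discrepancy. arXiv:2508.18426.

Chen, J. and Yu, Y. (2026). Diffusion quasi-Monte Carlo. arXiv:2608.11055.

Chen, X., Chen, Z., Liu, K., and Zhang, X. (2026). Subquadratic counting via perfect marginal sampling. arXiv:2604.02235.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 174.

Dwivedi, R. and Mackey, L. (2024). Kernel thinning. *Journal of Machine Learning Research*, 25.

Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society B*, 77.

Harshaw, C., Sävje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119.

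Hartung, T., Jansen, K., Kuo, F. Y., Leövey, H., Nuyens, D., and Sloan, I. H. (2021). Lattice meets lattice: Application of lattice cubature to models in lattice gauge theory. *Journal of Computational Physics*, 443.

He, Z. and Wang, X. (2015). On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM Journal on Numerical Analysis*, 53.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, 74.

L'Ecuyer, P., Lécot, C., and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Liu, S. (2024). Transport quasi-Monte Carlo. arXiv:2412.16416.

Olivieri, E. and Picco, P. (1990). Cluster expansion for $d$-dimensional lattice systems and finite-volume factorization properties. *Journal of Statistical Physics*, 59.

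Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM Journal on Computing*, 46.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118.

Sloan, I. H. and Woźniakowski, H. (1998). When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *Journal of Complexity*, 14.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society B*, 50.

Welch, L. (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20.

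Zbarsky, S. (2019). Asymptotically faster algorithm for counting self-avoiding walks and self-avoiding polygons. *Journal of Physics A*, 52.

Zeng, Z. and Chen, J. (2026). Flow matching transport for quasi-Monte Carlo integration. arXiv:2601.01072.
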